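\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\textbf{On Shannon-Type Bounds for a Hypergraph Edge Coloring Problem with Any Number of Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be a hypergraph on $N$ jobs and machines, with the machines partitioned into any number of groups. An edge joins a job to one machine, and a hyperedge joins a job to a whole group. Let $\omega$ be the largest number of pairwise intersecting edges and hyperedges, counted with multiplicity. We prove that $\chi'_f(H)\le 1.2846\,\omega$ and $\chi'(H)\le\frac97\omega+O(\log N)$. No factor below $1.2713$ is possible, and the logarithmic term is necessary. If no job has both edges and hyperedges, then the best factor is exactly $\frac54$: we have $\chi'_f(H)\le\frac54\omega$ and $\chi'(H)\le\frac54\omega+O(\sqrt{\omega\log N})$. The proofs give randomized $\frac97$-approximation algorithms for preemptive open shop scheduling with disjoint multiprocessor groups, and for University timetabling with group lectures when $\omega$ exceeds a large constant times $\log N$. Without this restriction on $\omega$, the timetabling problem is NP-hard to approximate within any constant factor below the trivial factor $2$.
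\end{abstract}

\section{The bounds}\label{S1}

Let $\cJ$ be a set of $n$ jobs, and let $\cM$ be a set of $m$ machines partitioned into non-empty groups $\cG_\ell$, $\ell\in\cL=\{1,\dots,p\}$. The number $p$ is arbitrary. The hypergraph $H$ has the $N=n+m$ vertices $\cJ\cup\cM$. It contains $b_{jh}$ copies of the \emph{edge} $\{j,h\}$ and $a_{j\ell}$ copies of the \emph{hyperedge} $\{j\}\cup\cG_\ell$, for $j\in\cJ$, $h\in\cM$ and $\ell\in\cL$. Edges and hyperedges are both called \emph{operations}, and a \emph{matching} is a set of disjoint operations. The edge chromatic number $\chi'(H)$ is the least number of matchings that cover each operation as often as its multiplicity. If the matchings may have non-negative real lengths, then the least total length is the fractional edge chromatic number $\chi'_f(H)$. We call $H$ \emph{binary} if no job has both an edge and a hyperedge.

Put $\Delta(\cG_\ell)=\sum_j a_{j\ell}$. The \emph{load} $\omega=\omega(H)$, assumed positive, is the largest of the numbers
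\begin{equation}\label{load}
\begin{aligned}
&\textstyle\sum_\ell a_{j\ell}+\sum_h b_{jh} && j\in\cJ,\\
&\textstyle\Delta(\cG_\ell)+\sum_j b_{jh} && h\in\cG_\ell,\ \ell\in\cL,\\
&\textstyle\Delta(\cG_\ell)+\sum_{h\in\cG_\ell}b_{jh} && j\in\cJ,\ \ell\in\cL.
\end{aligned}
\end{equation}
Each of these numbers counts pairwise intersecting operations, so $\omega\le\chi'_f(H)\le\chi'(H)$. In fact $\omega$ is the clique number of the line graph of $H$: pairwise intersecting operations either have a common job, or lie in one group and their edges form a star. Coloring the hyperedges and the edges separately gives $\chi'(H)\le2\omega$ by K\H{o}nig's theorem.

These hypergraphs are well understood for $p=2$. A linear program for $\chi'_f(H)$ was given in \cite{DWKK}, a polynomial algorithm for $\chi'(H)$ in \cite{KDWK}, and Kubiak \cite{K} proved that $\chi'(H)=\lceil\chi'_f(H)\rceil$. For $p=3$ computing $\chi'(H)$ is already NP-hard, even for binary $H$ \cite{DWAD}. For arbitrary $p$, Asratian and de Werra \cite{ADW} came within $\frac76$ of the optimum under an additional assumption on the multiplicities. Without assumptions, the best bound that we can extract from the literature is $\chi'_f(H)\le\frac{e}{e-1}\omega\approx1.582\,\omega$. It follows from the rounding for fractionally subadditive utilities \cite{F}, with groups as bidders and jobs as items.

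We ask how many colors a given load can require when nothing is assumed about $p$. For multigraphs of given maximum degree the corresponding question is answered by Shannon's theorem \cite{Sh}. Let
\[
\rho=1+\tfrac23\exp\bigl(\sqrt e-\tfrac52\bigr)=1.28457\ldots<\tfrac97 .
\]

\begin{theorem}\label{T1}
Every $H$ satisfies $\chi'_f(H)\le\rho\,\omega$, and every binary $H$ satisfies $\chi'_f(H)\le\frac54\omega$. The second bound is attained. In the first bound, $\rho$ cannot be replaced by a number smaller than $\frac{773}{608}=1.27138\ldots$
\end{theorem}

In the language of \cite{GM}, the largest imperfection ratio of the line graph of a binary $H$ is $\frac54$. For general $H$ we do not find the exact factor, but we locate it to within $1.1\%$. From now on $C$ stands for $\rho$, or for $\frac54$ when only binary hypergraphs are considered.

\begin{theorem}\label{T2}
We have $\chi'(H)\le C\omega+O(\sqrt{\omega\log N})$, and hence $\chi'(H)\le\frac97\omega+O(\log N)$, with absolute implied constants. A randomized algorithm finds such a coloring in expected time polynomial in $N$ and $\omega$. For $\varepsilon>0$, a fractional edge coloring of length at most $(C+\varepsilon)\omega$ can be found in expected time polynomial in $1/\varepsilon$ and the bit length of the input.
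\end{theorem}

The answer is different when $\omega$ is small compared with $\log N$.

\begin{theorem}\label{T3}
\begin{enumerate}
\item[(a)] Every $H$ satisfies $\chi'(H)\le2\omega-1$. For each $k\ge2$ and each positive multiple $\omega$ of $k$, there is a binary $H$ with load $\omega$, $\log N=O(k\omega)$ and $\chi'(H)\ge(2-\frac1k)\omega$.
\item[(b)] For each $\varepsilon>0$ there is a constant $\omega$ such that, for binary $H$ with load $\omega$, it is NP-hard to distinguish $\chi'(H)=\omega$ from $\chi'(H)\ge(2-\varepsilon)\omega$.
\end{enumerate}
\end{theorem}

The case $k=\omega$ shows that $2\omega-1$ is attained. By Theorem \ref{T1}, the equality $\chi'=\lceil\chi'_f\rceil$ then fails by a constant factor for large $\omega$. The case $k=2$ shows that $O(\log N)$ cannot be replaced by $o(\log N)$ in Theorem \ref{T2}.

The problem has two standard interpretations. In University timetabling \cite{ADW,DWAD} the jobs are teachers, the machines are classes, a hyperedge is a lecture to a whole group of classes, and $\chi'(H)$ is the length of a shortest timetable. Binary hypergraphs describe the model of \cite{DWAD}, where each teacher gives only group lectures or only lectures to single classes. By Theorem \ref{T3} the factor $2$ is the best possible for a polynomial approximation algorithm unless P${}={}$NP. By Theorem \ref{T2} the factor drops to at most $\frac97$ once $\omega$ exceeds a large constant times $\log N$. In open shop scheduling with multiprocessors \cite{DWKK,KDWK} the multiplicities are processing times, and $\chi'_f(H)$ is the minimum makespan when preemptions are allowed at any time. Here Theorem \ref{T2} gives a randomized $\frac97$-approximation for all instances.

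\section{Fractional edge colorings with $C\omega$ colors}\label{S2}

A \emph{weighting} $c$ gives non-negative weights $c_{jh}$ to the edges and $c_{j\ell}$ to the hyperedges, with weight $0$ wherever the multiplicity is $0$. Write $c(M)$ for the weight of a matching $M$, and put
\[
c(H)=\sum_{j,\ell}c_{j\ell}a_{j\ell}+\sum_{j,h}c_{jh}b_{jh}.
\]
By linear programming duality,
\begin{equation}\label{dual}
\chi'_f(H)=\max\{c(H): c(M)\le1\text{ for every matching }M\}.
\end{equation}
The upper bounds of Theorem \ref{T1} therefore follow from the next theorem, which is proved in Sections \ref{S3}--\ref{S8}.

\begin{theorem}\label{T4}
For every weighting $c$ there is a matching of weight at least $c(H)/(C\omega)$. For rational $c$ and $0<\eta<1$, a matching of at least $1-\eta$ times this weight can be found in expected time polynomial in $N$, $\omega$, $1/\eta$ and the bit length of $c$.
\end{theorem}

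\section{Preliminaries}\label{S3}

In Sections \ref{S3}--\ref{S7} all multiplicities are divided by $\omega$, and we keep the symbols $a_{j\ell}$ and $b_{jh}$. Put
\[
a_j=\sum_\ell a_{j\ell},\qquad u_\ell=1-\sum_j a_{j\ell},\qquad B_{j\ell}=\sum_{h\in\cG_\ell}b_{jh}.
\]
All we use is that the multiplicities are non-negative reals with
\begin{equation}\label{norm}
a_j+\sum_\ell B_{j\ell}\le1,\qquad \sum_j b_{jh}\le u_\ell\quad(h\in\cG_\ell),\qquad B_{j\ell}\le u_\ell .
\end{equation}
We split $C$ as $\beta+\tau$, where
\[
\beta=\tfrac54,\ \ \tau=0\quad\text{in the binary case},\qquad
\beta=\tfrac23\sqrt e,\ \ \tau=\rho-\beta\quad\text{in the general case}.
\]
In both cases $\beta>1$ and $\tau\ge0$.

For $W\subseteq\cJ$ and $U\subseteq\cL$, let $f(W,U)$ be the largest weight of a matching of edges that uses only jobs in $W$ and machines in the groups $\cG_\ell$, $\ell\in U$. Under an expectation or a probability, $W$ and $U$ are random sets with
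\[
\Pr(j\notin W)=a_j/\beta,\qquad \Pr(\ell\notin U)=(1-u_\ell)/\beta,
\]
all these events being independent. The main step of the proof is the inequality
\begin{equation}\label{key}
\beta\,\E f(W,U)+\tau f(\cJ,\cL)\ \ge\ \sum_{j,h}c_{jh}b_{jh}.
\end{equation}

We prove it one job at a time. The \emph{share} of job $j$ in group $\ell$ is $r_{j\ell}=B_{j\ell}/u_\ell$. Here and below $0/0=0$. By (\ref{norm}), the share vector of $j$ lies in the polytope
\[
R_j=\Bigl\{\mathbf r\in[0,1]^{\cL}:\ \sum_\ell u_\ell r_\ell\le1-a_j\Bigr\}.
\]
A vertex of $R_j$ has at most one fractional coordinate, and if it has one, then $\sum_\ell u_\ell r_\ell=1-a_j$.

A \emph{rate vector} for $\mathbf r$ is a vector $\mathbf y$ with $0\le y_\ell\le r_\ell$ for all $\ell$ and $\sum_\ell y_\ell\le1$. Suppose that every job $j$ picks a rate vector $(y_{j\ell})_\ell$ for its share vector. Then
\begin{equation}\label{spread}
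\hat y_{jh}=y_{j\ell}\,b_{jh}/B_{j\ell}\qquad h\in\cG_\ell
\end{equation}
is a fractional matching of edges. Indeed, the sum at a job is at most $1$, and the sum at a machine $h\in\cG_\ell$ is at most $\sum_j b_{jh}/u_\ell\le1$. Thus the jobs may choose their rates without regard to one another. Recall that a fractional matching in a bipartite graph is a convex combination of matchings. See \cite{Sch} for this and the other standard facts on matchings and flows that we use.

The proof is organized as follows. Section \ref{S4} chooses a matching of hyperedges that obstructs the edges no more than the independent sets $W$ and $U$ do. Section \ref{S5} proves (\ref{key}) for binary hypergraphs, and Sections \ref{S6} and \ref{S7} prove it in general. Section \ref{S8} deduces Theorem \ref{T4} and turns heavy matchings into integral colorings. Sections \ref{S9} and \ref{S10} contain the constructions for the lower bounds, and Section \ref{S11} completes the proofs.

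\section{The rounding of hyperedges}\label{S4}

The first lemma is a form of Shapley's theorem on complements and substitutes \cite{Shap}. We treat $\cJ$ and $\cL$ as disjoint sets.

\begin{lemma}\label{sub}
The function $Z\mapsto f(\cJ\setminus Z,\cL\cap Z)$ on the subsets of $\cJ\cup\cL$ is submodular. In particular, $W\mapsto f(W,U)$ is submodular for fixed $U$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the set of vectors $\pi$ on $\cJ\cup\cM$ with $\pi_j\le0\le\pi_h$ and $\pi_h-\pi_j\ge c_{jh}$ for all $j$ and $h$. This set is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. Define a vector $s(Z)$ by $s_j=-1$ for jobs $j\notin Z$, by $s_h=1$ for $h\in\cG_\ell$ with $\ell\in Z$, and by $0$ elsewhere. By Egerv\'ary's theorem the function in the lemma equals $\min_{\pi\in\Pi}s(Z)\cdot\pi$.

Let $\pi$ and $\pi'$ be optimal for $s=s(Z)$ and $s'=s(Z')$. We have $s(Z\cup Z')=s\vee s'$ and $s(Z\cap Z')=s\wedge s'$. Submodularity follows from
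\[
(s\vee s')\cdot(\pi\wedge\pi')+(s\wedge s')\cdot(\pi\vee\pi')\le s\cdot\pi+s'\cdot\pi',
\]
which holds in each coordinate. The second claim holds because complementing the argument preserves submodularity.
\end{proof}

\begin{lemma}\label{pipage}
There is a random matching $M_1$ in $H$ with
\[
\E\,c(M_1)\ge\frac1\beta\sum_{j,\ell}c_{j\ell}a_{j\ell}+\E f(W,U).
\]
\end{lemma}

\begin{proof}
We use randomized pipage rounding \cite{AS,GKPS,CCPV}. View the hyperedges as a bipartite graph on $\cJ\cup\cL$. For a fractional matching $x$ in this graph, let $x(j)$ and $x(\ell)$ be its sums at $j$ and at $\ell$. Let $Z$ contain each $j$ with probability $x(j)$ and each $\ell$ with probability $1-x(\ell)$, independently. Put
\[
\Phi(x)=\sum_{j,\ell}c_{j\ell}x_{j\ell}+\E f(\cJ\setminus Z,\cL\cap Z).
\]
Start with $x_{j\ell}=a_{j\ell}/\beta$. Then $\Phi(x)$ is the right hand side in the lemma.

While $x$ is not integral, take a cycle of fractional entries or, if there is none, a maximal path of them. Add $t$ and $-t$ alternately along it. An end of the path has only one positive entry, so $x$ remains a fractional matching as long as its entries stay in $[0,1]$.

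For a cycle the distribution of $Z$ does not change. For a path only the probabilities of its two ends change, and they change by opposite amounts. Indeed, if the ends lie on the same side, then the end entries move in opposite directions. If they lie on different sides, then the end entries move together, but one probability is $x(j)$ and the other is $1-x(\ell)$. The expectation in $\Phi$ is multilinear in the probabilities, and its mixed second derivatives are non-positive by Lemma \ref{sub}. Hence $\Phi$ is convex in $t$.

Move to one of the two ends of the feasible interval for $t$, chosen at random so that $\E t=0$. The expected value of $\Phi$ does not decrease, and one more entry becomes integral. After at most $np$ steps $x$ is a matching of hyperedges. Add to it a heaviest matching of edges on the jobs and groups that it misses. The resulting matching $M_1$ has weight $\Phi(x)$.
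\end{proof}

\section{Binary hypergraphs}\label{S5}

In this section $\beta=\frac54$. We write $r(X)=\sum_{\ell\in X}r_\ell$.

\begin{lemma}\label{hall}
If $a_j=0$, then $\beta\,\E\min\{1,r(U)\}\ge\sum_\ell u_\ell r_\ell$ for every $\mathbf r\in R_j$.
\end{lemma}

\begin{proof}
The left hand side is concave in $\mathbf r$, so we may assume that $\mathbf r$ is a non-zero vertex of $R_j$. Let $F=\{\ell:r_\ell=1\}$, $i=|F|$ and $u=\sum_{\ell\in F}u_\ell\le1$. We have $i\ge1$, since a single fractional coordinate cannot give $\sum_\ell u_\ell r_\ell=1$. By the inequality of arithmetic and geometric means,
\[
P:=\Pr(F\cap U=\emptyset)\le\bigl(\tfrac45\bigr)^i(1-u/i)^i .
\]
Thus $\beta P\le1$. Moreover $u(1-u/i)^i$ is largest at $u=i/(i+1)$, and so
\begin{equation}\label{quarter}
\beta Pu\le\Bigl(\frac45\Bigr)^{i-1}\Bigl(\frac i{i+1}\Bigr)^{i+1}\le\frac14 .
\end{equation}
Here the middle term is $\frac14$ for $i=1$, is $\frac{32}{135}$ for $i=2$, and is less than $\frac{16}{25e}$ for $i\ge3$.

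If $\mathbf r$ is integral, then we need $\beta(1-P)\ge u$, that is, $u+\beta P\le\frac54$. For $u\le\frac14$ this follows from $\beta P\le1$. For $\frac14\le u\le1$ it follows from (\ref{quarter}) and $u+\frac1{4u}\le\frac54$.

If $r_k$ is fractional, then $u_kr_k=1-u$. Since $\Pr(k\in U)\ge u_k$, we get
\[
\beta\,\E\min\{1,r(U)\}\ge\beta\bigl(1-P+P(1-u)\bigr)=\tfrac54-\beta Pu\ge1=\sum_\ell u_\ell r_\ell.\qedhere
\]
\end{proof}

\begin{lemma}\label{keybin}
Inequality (\ref{key}) holds for binary $H$ with $\beta=\frac54$ and $\tau=0$.
\end{lemma}

\begin{proof}
Let $j$ be a job that has edges, and let $\mathbf r$ be its share vector. Then $a_j=0$, so $j$ always belongs to $W$. Build a network with a node for each $\ell\in\cL$ and a node for each $U\subseteq\cL$. The arc from the source to $\ell$ has capacity $u_\ell r_\ell=B_{j\ell}$. For $\ell\in U$, the arc from $\ell$ to $U$ has capacity $\beta\Pr(U)r_\ell$. The arc from $U$ to the sink has capacity $\beta\Pr(U)$. A cut whose source side meets $\cL$ in $X$ has capacity at least
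\[
\sum_{\ell\notin X}u_\ell r_\ell+\beta\,\E\min\{1,r(X\cap U)\}\ge\sum_\ell u_\ell r_\ell,
\]
by Lemma \ref{hall} applied to the restriction of $\mathbf r$ to $X$. Hence some flow saturates all arcs at the source.

Dividing the flows into $U$ by $\beta\Pr(U)$ gives a rate vector $(y_{j\ell}(U))_\ell$ supported on $U$, with $\beta\,\E y_{j\ell}(U)=B_{j\ell}$. Do this for all jobs with edges and apply (\ref{spread}). Then $f(W,U)\ge\sum_{j,h}c_{jh}\hat y_{jh}(U)$ and $\beta\,\E\hat y_{jh}(U)=b_{jh}$.
\end{proof}

\section{Jobs absent from $W$}\label{S6}

In the general case a job with edges may be absent from $W$. Other jobs can then use its part of a machine, and it can use theirs when they are absent. The next lemma measures this gain.

Both sides of (\ref{key}) are continuous in the multiplicities, and (\ref{norm}) is a system of linear inequalities. Moving slightly towards the point $a_{j\ell}=1/(2np)$, $b_{jh}=0$, we may assume in Sections \ref{S6} and \ref{S7} that all $a_j$ and $u_\ell$ are positive. Put $\alpha_j=a_j/\beta\in(0,1)$, and for $y,\mu\ge0$ put
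\[
\phi(y,\mu)=y\,(1-e^{-\mu/y}),\qquad\phi(0,\mu)=0 .
\]
As the perspective of $1-e^{-\mu}$, the function $\phi$ is concave and homogeneous of degree one.

\begin{lemma}\label{clock}
Fix $U$. Let $\hat y$ be a fractional matching of edges that uses only the groups in $U$. Let $\hat\mu_{jh}\ge0$ satisfy $\sum_h\hat\mu_{jh}\le\ln(1/\alpha_j)$ for every $j$. Then
\[
\E_W f(W,U)\ge\sum_{j,h}c_{jh}\,\phi(\hat y_{jh},\hat\mu_{jh}).
\]
\end{lemma}

\begin{proof}
We adapt the Poisson clock argument of \cite{CCPV} to clocks that start at different times. Write $f(S)$ for $f(S,U)$. For $\hat y_{jh}>0$ put $t_{jh}=\hat\mu_{jh}/\hat y_{jh}$, and let $T$ exceed all $t_{jh}$. Give each such edge an independent Poisson clock of rate $\hat y_{jh}$ that runs during $[T-t_{jh},T]$. Let $S_t$ be the set of jobs with a clock that has rung by time $t$, and put $A(t)=\E f(S_t)$. The jobs belong to $S_T$ independently, and $\Pr(j\notin S_T)\ge\alpha_j$. Since $f$ is non-decreasing, $\E_Wf(W)\ge A(T)$.

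Except at finitely many times,
\[
A'(t)=\E\sum_{(j,h)\text{ running}}\hat y_{jh}\bigl(f(S_t\cup\{j\})-f(S_t)\bigr).
\]
The running part of $\hat y$ is a convex combination of matchings. If $M$ is one of them and $X$ is its set of jobs, then Lemma \ref{sub} gives, for every $S$,
\[
\sum_{j\in X}\bigl(f(S\cup\{j\})-f(S)\bigr)\ge f(S\cup X)-f(S)\ge c(M)-f(S).
\]
Therefore $A'(t)+A(t)\ge\sum_{(j,h)\text{ running}}c_{jh}\hat y_{jh}$. Multiply by $e^{t-T}$ and integrate over $[0,T]$. Since $A(0)=0$, we obtain $A(T)\ge\sum c_{jh}\hat y_{jh}(1-e^{-t_{jh}})$.
\end{proof}

Fix a job $j$ and $\mathbf r\in R_j$. A \emph{plan} for $\mathbf r$ consists of
\begin{itemize}
\item a rate vector $\mathbf y^0$ for $\mathbf r$;
\item for each $U\subseteq\cL$, a rate vector $\mathbf y(U)$ for $\mathbf r$ supported on $U$;
\item for each $U\subseteq\cL$, \emph{budgets} $\mu_\ell(U)\ge0$ with $\sum_\ell\mu_\ell(U)\le\ln(1/\alpha_j)$.
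\end{itemize}
The \emph{output} of the plan on group $\ell$ is
\[
\tau y^0_\ell+\beta\,\E\,\phi\bigl(y_\ell(U),\mu_\ell(U)\bigr).
\]
The plan is \emph{sufficient} if its output on each $\ell$ is at least $u_\ell r_\ell$.

\begin{lemma}\label{plans}
If the share vector of every job has a sufficient plan, then (\ref{key}) holds.
\end{lemma}

\begin{proof}
Distribute both the rates and the budgets of job $j$ over the machines $h\in\cG_\ell$ in the proportions $b_{jh}/B_{j\ell}$, as in (\ref{spread}). The vectors $\mathbf y^0$ give a fractional matching, whose weight is at most $f(\cJ,\cL)$. Since $W$ is independent of $U$, Lemma \ref{clock} applies for each $U$. By the homogeneity of $\phi$, the left hand side of (\ref{key}) is at least
\[
\sum_{j,\ell}\ \sum_{h\in\cG_\ell}c_{jh}\frac{b_{jh}}{B_{j\ell}}\cdot(\text{output of $j$ on $\ell$}),
\]
and this output is at least $u_\ell r_{j\ell}=B_{j\ell}$.
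\end{proof}

\section{A sufficient plan for a single job}\label{S7}

Put $\lambda=\frac32$, $\theta=\beta-1$ and $\delta=\rho-1$, so that $\tau+\theta=\delta$. The constants were chosen so that $\beta=e^{\lambda-1}/\lambda$ and $\delta=e^{\lambda\theta-1}/\lambda$. Thus the inequality $t\le e^{t-1}$ gives, for all real $x$,
\begin{equation}\label{tan}
1-x\le\beta e^{-\lambda x},\qquad\theta+x\le\delta e^{\lambda x}.
\end{equation}
The exponentials turn products of probabilities into sums of loads, as in the rounding for MAX SAT in \cite{GW}. We also need
\[
D:=\delta/\beta=\exp(\sqrt e-3)=0.2589\ldots>\tfrac14
\]
and one elementary inequality.

\begin{lemma}\label{elem}
If $0<r\le1$ and $0\le P\le1$, then $P^{1+1/r}+(4-3r)P(1-P)\le1$.
\end{lemma}

\begin{proof}
Since $r^r\ge e^{-1/e}>\frac23$, we have $(\frac23)^{1/r}\le r$. For $P\le\frac23$ the two terms are therefore at most $\frac23r$ and $1-\frac34r$. For $P\ge\frac23$, the concave function $1-P^{1/r}$ lies above its chord on $[\frac23,1]$, so $1-P^{1/r}\ge3(1-r)(1-P)$. Hence
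\[
1-P^{1+1/r}=(1-P)+P(1-P^{1/r})\ge P(1-P)+3(1-r)P(1-P).\qedhere
\]
\end{proof}

\begin{lemma}\label{single}
Every $\mathbf r\in R_j$ has a sufficient plan.
\end{lemma}

\begin{proof}
By the concavity of $\phi$, the vectors that have a sufficient plan form a convex set. So we may assume that $\mathbf r$ is a vertex of $R_j$. We may also let the rates and budgets depend on additional random variables, because replacing them by their conditional expectations given $U$ does not lower any output.

Write $\alpha=\alpha_j$. We split the total budget $\ln(1/\alpha)$ in proportion to the rates. If the rates sum to $y>0$, then $\phi(y_\ell,\mu_\ell)=y_\ell(1-\alpha^{1/y})$.

\medskip\noindent\emph{Merging the groups with share one.} Let $F=\{\ell:r_\ell=1\}$, $u=\sum_{\ell\in F}u_\ell$ and $P=e^{-\lambda u}$. By (\ref{tan}) we have $\Pr(\ell\in U)\ge1-e^{-\lambda u_\ell}$. Independently for each $\ell\in F$, we can thus couple the event $\ell\in U$ with an exponential variable $\xi_\ell$ of rate $u_\ell$ so that $\xi_\ell\le\lambda$ implies $\ell\in U$. Call $F$ \emph{available} if $\min_{\ell\in F}\xi_\ell\le\lambda$. This has probability $1-P$.

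When $F$ is available, a rate given to $F$ goes to the group with the smallest $\xi_\ell$. This group is $\ell$ with probability $u_\ell/u$, independently of the value of the minimum and of $U\setminus F$. In $\mathbf y^0$, a rate given to $F$ is split in the proportions $u_\ell/u$. Our choices below depend only on the availability of $F$ and on $U\setminus F$. Thus each $\ell\in F$ receives the fraction $u_\ell/u$ of the total output on $F$, and it suffices to make this total at least $u$. If $F$ is empty, then it is never available, and whatever $\mathbf y^0$ gives to it is discarded.

Suppose that $F$ gets rate $1$ in $\mathbf y^0$ and whenever it is available. Since $\beta(1-\alpha)=\theta+1-a_j\ge\theta+u$, and $P(\theta+u)\le\delta$ by (\ref{tan}), the output on $F$ is
\begin{equation}\label{outF}
\tau+\beta(1-P)(1-\alpha)\ge\tau+(1-P)(\theta+u)\ge\tau+\theta+u-\delta=u .
\end{equation}
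This settles the case of integral $\mathbf r$.

\medskip\noindent\emph{Two plans for a fractional vertex.} Now let $r=r_k$ be fractional. Put
\[
s=u_k,\qquad v=rs,\qquad q=\Pr(k\in U),\qquad z=\alpha^{1/r}.
\]
Then $a_j=1-u-v$, and
\begin{equation}\label{ident}
\beta q=\theta+s,\qquad\beta(1-\alpha)=\theta+u+v .
\end{equation}
We need output $u$ on $F$ and output $v$ on $k$. Call $k$ available if $k\in U$. Consider the two plans with the following rates for $(F,k)$:
\[
\begin{array}{l|ccc}
 & \text{only $F$ available} & \text{only $k$ available} & \text{both available, and }\mathbf y^0\\\hline
\text{first plan} & (1,0) & (0,r) & (1,0)\\
\text{second plan} & (1,0) & (0,r) & (1-r,r)
\end{array}
\]
They have the same total output, namely
\[
\Sigma=\tau+\beta(1-P)(1-\alpha)+\beta Pqr(1-z).
\]
By (\ref{outF}) the first plan has output at least $u$ on $F$. We show below that the second has output at least $v$ on $k$, and that $\Sigma\ge u+v$. This is enough. Either the first plan is sufficient, or some random mixture of the two has output exactly $v$ on $k$, and hence output $\Sigma-v\ge u$ on $F$.

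\medskip\noindent\emph{The output of the second plan on $k$.} By (\ref{ident}) it equals
\[
\tau r+\beta qr\bigl(P(1-z)+(1-P)(1-\alpha)\bigr)=v+\beta r\bigl(D-Pqz-(1-P)q\alpha\bigr).
\]
By (\ref{tan}) we have $\alpha\le Pe^{-\lambda rs}$ and $q\le De^{\lambda s}$. Hence $qz\le DP^{1/r}$ and $q\alpha\le q^r\alpha\le D^rP$. Also $D^{r-1}\le4^{1-r}\le4-3r$, the last step by convexity. So Lemma \ref{elem} gives
\[
Pqz+(1-P)q\alpha\le D\bigl(P^{1+1/r}+(4-3r)P(1-P)\bigr)\le D,
\]
and the output is at least $v$.

\medskip\noindent\emph{The total output.} By (\ref{ident}),
\[
\Sigma-(u+v)=\delta-PY,\qquad\text{where}\quad Y=\theta+u+v-(\theta r+v)(1-z).
\]
Since $r=\ln(1/\alpha)/\ln(1/z)$, we have $(\theta r+v)(1-z)=g(z)$, where
\[
g(x)=\theta\ln(1/\alpha)\int_0^1x^t\,dt+v(1-x).
\]
The function $g$ is concave on $[0,\alpha]$, and $z$ lies in this interval. Hence $g(z)\ge g(0)=v$ or $g(z)\ge g(\alpha)=(\theta+v)(1-\alpha)$. In the first case $Y\le\theta+u\le\delta e^{\lambda u}$. In the second case (\ref{ident}) and (\ref{tan}) give
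\[
Y\le(1-\alpha)(\beta-\theta-v)=(\theta+u+v)\,\frac{1-v}\beta\le\delta e^{\lambda(u+v)}e^{-\lambda v}=\delta e^{\lambda u}.
\]
In both cases $PY\le\delta$, that is, $\Sigma\ge u+v$.
\end{proof}

\section{From heavy matchings to integral colorings}\label{S8}

We return to the original integer multiplicities.

\begin{proof}[Proof of Theorem \ref{T4}]
Inequality (\ref{key}) holds by Lemma \ref{keybin} in the binary case, and by Lemmas \ref{plans} and \ref{single} in general. Let $M_0$ be a heaviest matching of edges, and let $M_1$ be given by Lemma \ref{pipage}. Then
\[
\tau\,c(M_0)+\beta\,\E\,c(M_1)\ge c(H)/\omega .
\]
Since $\beta+\tau=C$, the heavier of $M_0$ and $M_1$ has expected weight at least $t=c(H)/(C\omega)$. This proves the first claim.

For the second claim assume $t>0$. Every matching has weight at most $c(H)=C\omega t$. So one sample has weight at least $(1-\eta)t$ with probability at least $\eta/(C\omega)$, and we sample until this happens. A sample takes at most $np$ rounding steps and two bipartite matching computations. Finally, changing $1/\beta$ by $\xi$ changes the starting value of $\Phi$ in Lemma \ref{pipage} by at most $(N+1)|\xi|\,c(H)$. Thus, after replacing $\eta$ by $\eta/2$, the irrational constants may be rounded to $O(\log(N\omega/\eta))$ bits.
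\end{proof}

Deleting operations keeps a binary hypergraph binary, so Theorem \ref{T4} can be applied repeatedly. We choose the weights so that all the large numbers in (\ref{load}) decrease together.

\begin{lemma}\label{half}
Let $\omega(H)\le\Omega$, where $\Omega\ge64\ln N$. Then the load can be reduced to at most $\Omega/2$ by deleting at most $C\Omega/2+O(\sqrt{\Omega\ln N})$ matchings. They can be found in expected time polynomial in $N$ and $\Omega$.
\end{lemma}

\begin{proof}
Put $k=\lceil\sqrt{\Omega\ln N}\rceil$, so that $8\ln N\le k\le\Omega/4$. Let $Q$ range over the $n+m+np\le N^2$ sets of operations counted in (\ref{load}). Let $d_Q$ be the total multiplicity of $Q$ in the current hypergraph $H'$. With $(d)_k=d(d-1)\cdots(d-k+1)$, define $\Psi\ge0$ by
\[
\Psi^k=\sum_Q(d_Q)_k .
\]
Initially $\Psi\le N^{2/k}\Omega\le(1+4\ln N/k)\,\Omega\le\Omega+4k$.

Suppose that $\omega'=\omega(H')>\Omega/2$. Then $\Psi\ge\omega'-k>\Omega/2-k$. Give each remaining operation the weight $\sum_Qk\,(d_Q-1)_{k-1}$, summed over the sets $Q$ that contain it. Then $c(H')=k\Psi^k$. A matching $M$ contains at most one operation of each $Q$, and $(d)_k-(d-1)_k=k(d-1)_{k-1}$. Hence deleting $M$ lowers $\Psi^k$ by exactly $c(M)$.

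By Theorem \ref{T4} with $\eta=k/\Omega$ we find $M$ with $c(M)\ge(1-\eta)k\Psi^k/(C\omega')$. Since $(1-x)^{1/k}\le1-x/k$, deleting it lowers $\Psi$ by at least
\[
\frac{(1-\eta)\Psi}{C\omega'}\ge\frac{(1-k/\Omega)(1-2k/\Omega)}C\ge\frac{1-3k/\Omega}C .
\]
So the number of steps is at most $1+C(\Omega/2+5k)/(1-3k/\Omega)=C\Omega/2+O(k)$.
\end{proof}

\section{Hypergraphs with $\chi'_f>\frac54\omega$}\label{S9}

Jobs with both edges and hyperedges can pass an obstruction from one group to the next. The following construction does so along a tree.

\begin{lemma}\label{tree}
Let $\omega=v_{-1}>v_0>\dots>v_d=0$ be integers, where $d\ge1$. Put
\[
A_i=\omega-v_{i-1}+v_i\quad(0\le i\le d),\qquad S=1+\sum_{i=1}^d\frac{v_0\cdots v_{i-1}}{A_1\cdots A_i}.
\]
There is a hypergraph $H$ with load $\omega$ and $\chi'_f(H)\ge\omega+v_0/S$.
\end{lemma}

\begin{proof}
Put $A_{d+1}=1$. Take a rooted tree with levels $0,\dots,d$, in which each node of level $i$ has $v_i$ children. Each node is a group. A node $x$ of level $i$ also \emph{owns} $A_{i+1}$ jobs, and each of these jobs has the following operations:
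\begin{itemize}
\item a hyperedge of multiplicity $1$ on each child of $x$;
\item for $0\le t\le i$, an edge of multiplicity $v_{t-1}-v_t$ on a machine of the level $t$ ancestor of $x$, where $x$ counts as its own ancestor. No other job has an edge on this machine.
\end{itemize}
One more job $j_0$ has only a hyperedge of multiplicity $A_0=v_0$ on the root. Every owned job has total multiplicity $\omega$, and a group of level $t$ has $\Delta=A_t$. Since $A_t+v_{t-1}-v_t=\omega$, the load is $\omega$.

Give a node of level $i$ the weight $w_i=1/(A_1\cdots A_i)$, with $w_0=1$, and give each job that it owns the weight $w_{i+1}$. Give $j_0$ the weight $1$. Each operation gets the weight of its job. Then the weight of a node equals both the weight of any hyperedge on it and the total weight of the jobs that it owns. The owned jobs have total weight $S$, so $c(H)=\omega S+v_0$.

By (\ref{dual}) it remains to show that $c(M)\le S$ for every matching $M$. Let $X$ be the set of nodes $x$ such that $M$ has a hyperedge on every ancestor of $x$, including $x$. If a job is $j_0$ or is owned by a node of $X$, then its operation in $M$, if any, is a hyperedge on a node of $X$. Each node carries at most one hyperedge of $M$. So these jobs contribute at most the total weight of the nodes in $X$, which is the total weight of the jobs owned by these nodes. Every other job contributes at most its own weight. Hence $c(M)\le S$.
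\end{proof}

\section{Hypergraphs with small load}\label{S10}

Let $\Gamma$ be a non-empty family of $t$-element subsets of a set $V$, called \emph{blocks}. Let $k\ge2$, $R$ and $g$ be positive integers with $t\le kR$. We define a binary hypergraph $H_\Gamma$.

For each $x\in V$ there is a group $\cG_x$. It has a machine $(x,X)$ for each block $X\ni x$, and one spare machine. A job $j_x$ has a hyperedge of multiplicity $g(k-1)R$ on $\cG_x$. For each block $X$ there are $R$ further jobs, each with an edge of multiplicity $g$ on every machine $(x,X)$, $x\in X$. The load of $H_\Gamma$ is $\omega=gkR$. We call the colors of operations \emph{periods}, to keep them apart from the colors of the points of $V$.

\begin{lemma}\label{gadget}
\begin{enumerate}
\item[(a)] If $V$ has a coloring with $k$ colors in which each color occurs at most $R$ times in each block, then $\chi'(H_\Gamma)=\omega$.
\item[(b)] If every coloring of $V$ with $4^\omega$ colors has a monochromatic block, then $\chi'(H_\Gamma)\ge g(k-1)R+gt$.
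\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $\omega$ periods into sets $I_1,\dots,I_k$ of size $gR$. If $x$ has color $i$, place the hyperedges on $\cG_x$ in the periods outside $I_i$. The edges on the groups of color $i$ form a bipartite multigraph of maximum degree at most $gR$. By K\H{o}nig's theorem they fit into $I_i$.

(b) An optimal edge coloring has at most $2\omega$ periods. Color $x\in V$ by the set of periods of the hyperedges on $\cG_x$. This uses at most $4^\omega$ colors, so all points of some block $X$ have the same set, which has size $g(k-1)R$. A job of $X$ needs $gt$ periods outside this set.
\end{proof}

We will use the following result of Guruswami and Lee. It was recently applied to a different scheduling problem in \cite{GRT}.

\begin{theorem}[{\cite[Theorem 1.1]{GL}}]\label{TGL}
Fix integers $Q,k,K\ge2$. Given a family of $Qk$-element blocks on a set $V$, it is NP-hard to distinguish between the following cases:
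\begin{itemize}
\item $V$ has a coloring with $k$ colors in which each color occurs at least $Q-1$ times in each block;
\item every coloring of $V$ with $K$ colors has a monochromatic block.
\end{itemize}
\end{theorem}

\section{The proofs of the theorems}\label{S11}

\begin{proof}[Proof of Theorem \ref{T1}]
The upper bounds follow from Theorem \ref{T4} and (\ref{dual}).

The binary bound is attained by the usual five-cycle. Take $\cG_1=\{h_1,h_2\}$ and $\cG_2=\{h_3\}$. Let one job have a hyperedge on $\cG_1$, a second have edges on $h_1$ and $h_3$, and a third have edges on $h_2$ and $h_3$, all of multiplicity $1$. Then $\omega=2$, and a matching contains at most two of the five operations. So $\chi'_f\ge\frac52$.

For the general lower bound, apply Lemma \ref{tree} with $\omega=30$ and $(v_0,\dots,v_3)=(18,10,5,0)$. Then $(A_1,A_2,A_3)=(22,25,25)$, and
\[
S=1+\frac9{11}+\frac{18}{55}+\frac{18}{275}=\frac{608}{275},\qquad
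\frac{\chi'_f(H)}\omega\ge1+\frac{18}{30}\cdot\frac{275}{608}=\frac{773}{608}.\qedhere
\]
\end{proof}

Multiplying all multiplicities in these two examples by a large integer keeps $N$ and the ratios fixed. So the same lower bounds apply to the factor $C$ in Theorem \ref{T2}.

\begin{proof}[Proof of Theorem \ref{T2}]
Apply Lemma \ref{half} with $\Omega=\omega,\omega/2,\omega/4,\dots$ for as long as $\Omega\ge64\ln N$. Summing two geometric series, this uses at most $C\omega+O(\sqrt{\omega\ln N})$ colors. The remaining load is at most $\min\{\omega,64\ln N\}\le8\sqrt{\omega\ln N}$, and twice as many colors finish the coloring. Since $C<\frac97$, the inequality of arithmetic and geometric means bounds the error term by $(\frac97-C)\omega+O(\log N)$.

For the last claim assume $\varepsilon<1$ and put $K=\lceil N/\varepsilon^2\rceil$. Multiply all multiplicities by $K/\omega$ and round them up. Each sum in (\ref{load}) has at most $2N$ terms, so the new load is at most $K+2N$. Color the new hypergraph as above, using $(C+O(\varepsilon))K$ colors, and give each color the length $\omega/K$. This is a fractional edge coloring of $H$ of length $(C+O(\varepsilon))\omega$. It remains to rescale $\varepsilon$.
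\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) Color the hyperedges with $\omega$ colors by K\H{o}nig's theorem. A copy of an edge meets at most $\omega-1$ other copies of operations at its job, and at most $\omega-1$ at its machine. So the coloring extends greedily with $2\omega-1$ colors in total.

For the lower bound take $R=1$, $t=k$ and $g=\omega/k$, and let $\Gamma$ consist of all $k$-element subsets of a set of size $k4^\omega$. Then $\log N=O(k\omega)$. By the pigeonhole principle and Lemma \ref{gadget}(b), $\chi'(H_\Gamma)\ge g(2k-1)=(2-\frac1k)\omega$.

(b) Take $k\ge\max\{3,2/\varepsilon\}$, $Q=(k-1)^2$, $R=Q+k-1=k(k-1)$, $t=Qk$ and $g=1$. Then $\omega=kR$ is a constant. Apply Theorem \ref{TGL} with $K=4^\omega$, and build $H_\Gamma$ in polynomial time. In the first case each color occurs at most $Qk-(k-1)(Q-1)=R$ times in each block, so $\chi'(H_\Gamma)=\omega$ by Lemma \ref{gadget}(a). In the second case Lemma \ref{gadget}(b) gives
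\[
\chi'(H_\Gamma)\ge(k-1)R+Qk=\Bigl(2-\frac2k\Bigr)\omega\ge(2-\varepsilon)\omega.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} Ageev, A.A. and Sviridenko, M.I., ``Pipage rounding: a new method of constructing algorithms with proven performance guarantee,'' \textit{Journal of Combinatorial Optimization}, 2004, \textbf{8}, 307--328.

\bibitem{ADW} Asratian, A.S. and de Werra, D., ``A generalized class-teacher model for some timetabling problems,'' \textit{European Journal of Operational Research}, 2002, \textbf{143}, 531--542.

\bibitem{CCPV} Calinescu, G., Chekuri, C., P\'al, M. and Vondr\'ak, J., ``Maximizing a submodular set function subject to a matroid constraint,'' \textit{Proceedings of IPCO}, 2007, LNCS \textbf{4513}, 182--196.

\bibitem{DWAD} de Werra, D., Asratian, A.S. and Durand, S., ``Complexity of some special types of timetabling problems,'' \textit{Journal of Scheduling}, 2002, \textbf{5}, 171--183.

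\bibitem{DWKK} de Werra, D., Kis, T. and Kubiak, W., ``Preemptive open shop scheduling with multiprocessors: polynomial cases and applications,'' \textit{Journal of Scheduling}, 2008, \textbf{11}, 75--83.

\bibitem{F} Feige, U., ``On maximizing welfare when utility functions are subadditive,'' \textit{SIAM Journal on Computing}, 2009, \textbf{39}, 122--142.

\bibitem{GKPS} Gandhi, R., Khuller, S., Parthasarathy, S. and Srinivasan, A., ``Dependent rounding and its applications to approximation algorithms,'' \textit{Journal of the ACM}, 2006, \textbf{53}, 324--360.

\bibitem{GM} Gerke, S. and McDiarmid, C., ``Graph imperfection I,'' \textit{Journal of Combinatorial Theory, Series B}, 2001, \textbf{83}, 58--78.

\bibitem{GW} Goemans, M.X. and Williamson, D.P., ``New $\frac34$-approximation algorithms for the maximum satisfiability problem,'' \textit{SIAM Journal on Discrete Mathematics}, 1994, \textbf{7}, 656--666.

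\bibitem{GL} Guruswami, V. and Lee, E., ``Strong inapproximability results on balanced rainbow-colorable hypergraphs,'' \textit{Combinatorica}, 2018, \textbf{38}, 547--599.

\bibitem{GRT} Guruswami, V., Ren, X. and Tang, S., ``Inapproximability of unique-machine precedence scheduling for unit-length jobs,'' arXiv:2607.26590, 2026.

\bibitem{KDWK} Kis, T., de Werra, D. and Kubiak, W., ``A projective algorithm for preemptive open shop scheduling with two multiprocessor groups,'' \textit{Operations Research Letters}, 2010, \textbf{38}, 129--132.

\bibitem{K} Kubiak, W., ``On a conjecture for a hypergraph edge coloring problem,'' arXiv:2006.06393, 2020.

\bibitem{Sch} Schrijver, A., ``Combinatorial Optimization: Polyhedra and Efficiency,'' Springer, 2003.

\bibitem{Sh} Shannon, C.E., ``A theorem on coloring the lines of a network,'' \textit{Journal of Mathematics and Physics}, 1949, \textbf{28}, 148--151.

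\bibitem{Shap} Shapley, L.S., ``Complements and substitutes in the optimal assignment problem,'' \textit{Naval Research Logistics Quarterly}, 1962, \textbf{9}, 45--48.

\end{thebibliography}
\end{document}
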